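# EXACT DISTRIBUTIONS FOR ISOTONIC REGRESSION WITH A SMOOTHNESS PENALTY

Claude

*Autonomous unpublished manuscript*

**Running headline:** Exact laws of the monotone smoothing spline.

*Abstract:* The distribution of the isotonic least squares estimator with a quadratic first-derivative penalty is determined. For independent observations with bounded densities, any fixed design and any positive penalty, the joint density of a fitted value and the cumulative residual is the Jacobian of two recursively computable probabilities. Evaluated at the fit, these probabilities are independent and uniform. For equal spacing, i.i.d. errors of finite variance and a penalty of order $n^{-2/3}$, the limit law at an interior point of positive continuous slope is expressed through one linear partial differential equation. This extends Chernoff's product formula, and Groeneboom's Airy formula for the flat pieces, to the penalized estimator. The limiting process of residuals and estimation errors is not Markov, but becomes Markov when a two-state variable is adjoined.

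*Key words and phrases:* Airy function, Chernoff's distribution, Hidden Markov process, Monotone regression, Shooting method, Smoothing spline.

## 1 Introduction

The least squares estimator (LSE) of a monotone regression function has an unusually explicit distribution theory. At a point of positive slope it converges to Chernoff's law; see Wright in [20]. Chernoff in [3] showed that this law has a density $\frac12g(x)g(-x)$, where $g$ comes from a heat equation. Groeneboom in [6] described the whole limit process, including its flat pieces, by Airy functions, and Ouaki in [12] treated general convex drifts. Soloff, Guntuboyina and Pitman in [16] give exact finite sample results for a constant signal.

Less is known once the estimator is smoothed. Mammen in [10] studied combinations of kernel smoothing and isotonization in the normal regime. At bandwidths of order $n^{-1/3}$, van der Vaart and van der Laan in [18] and Anevski and Hössjer in [1] obtain limits in the form of Brownian functionals. Ghoshal, Goswami and Chatterjee in [5] obtain such a limit for total variation denoising of step functions. Tantiyaswasdikul and Woodroofe in [17] (TW below) added a first-derivative penalty to the isotonic criterion and computed the solution by shooting. Pal and Woodroofe in [13] obtained normal limits for penalties of larger order than $n^{-2/3}$, and Wang and Shen in [19] studied related penalized splines. In [13] the nonlinear recursion of TW is regarded as an obstacle to distribution theory and is replaced by a linear equation.

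We ask whether the shooting method can compute the *distribution* of the TW estimator, as it computes the estimator. It can. Start the recursion from a trial state, and record the probability of overshooting at the left end and at the right end. These two functions determine the law of the fit.

Section 2 proves this in finite samples. Section 3 treats penalties of order $n^{-2/3}$, at which the constraint and the penalty both survive in the limit, and contains the extension of Chernoff's formula and the Markov description. Section 4 applies these results to the flat pieces. To our knowledge, such formulas have not been available for a smooth monotone estimator.

There are precedents for the tools. Lemma 1 is a formula of Rice type; Ruzayqat and Awadelkarim in [15] give Rice formulas for smooth stochastic boundary value problems and review earlier ones. The gradient martingale of Section 3 is familiar from Elworthy and Li in [4]. Nualart and Pardoux in [11] showed that nonlinearity destroys the Markov property in a related class of second order equations.

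## 2 The Smoothing Spline

Let $Y_i=\phi(t_i)+\epsilon_i$, where $0\le t_1<\dots<t_n\le1$ and $n\ge2$. For $\alpha>0$, the TW estimator $\hat f$ minimizes
$$\frac1n\sum_{i=1}^n\{Y_i-f(t_i)\}^2+\alpha\int_0^1f'(t)^2\,dt$$
over non-decreasing absolutely continuous $f$. In this section we assume only that the $Y_i$ are independent, with distribution functions $H_i$, and that $Y_1$ and $Y_n$ have bounded densities.

### 2.1 Characterization as a crossing point

Put $f_k=\hat f(t_k)$, $u_k=\sum_{i\le k}(f_i-Y_i)$, $Z_k=(u_k,f_k)$ and $c_k=(t_{k+1}-t_k)/(n\alpha)$. By the characterization of TW ([13], Theorem 1 and relation (3)), $\hat f$ is linear between design points and is determined by
$$u_1=f_1-Y_1,\qquad Z_{k+1}=T_k^{Y_{k+1}}Z_k\quad(1\le k<n),\qquad u_n=0,\tag{1}$$
where
$$T_k^y(u,v)=(u+v+c_ku_+-y,\ v+c_ku_+).$$
The map $T_k^y$ is the shear $(u,v)\mapsto(u,v+c_ku_+)$ followed by the shear $(u,v)\mapsto(u+v-y,v)$. It and its inverse are Lipschitz, uniformly in $y$.

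Each shear carries the graph of an increasing homeomorphism of $\mathbb R$ to another such graph, and preserves the two sides of the graph. The inverse shears do the same for decreasing homeomorphisms. Hence, for $1\le k<n$, the states at time $k$ compatible with the left boundary condition form an increasing curve $u=A_k(v)$, which depends only on $Y_1,\dots,Y_k$. Those compatible with the right boundary condition form a decreasing curve $u=B_k(v)$, which depends only on $Y_{k+1},\dots,Y_n$. The curves cross at $Z_k$.

For functions of $z=(u,v)$, the subscripts $u,v$ denote partial derivatives, also written $\partial_1,\partial_2$. We use the notation
$$\nabla Q=(Q_u,Q_v),\qquad \nabla^\perp P=(-P_v,P_u)^{T},\qquad J(P,Q)=\nabla Q\,\nabla^\perp P=P_uQ_v-P_vQ_u.$$

**Lemma 1.** *Let $A$ and $B$ be independent random continuous functions on $\mathbb R$, with $A$ strictly increasing and $B$ strictly decreasing. Suppose that almost surely they cross, at $U=A(V)=B(V)$. Suppose also that*
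$$P(u,v)=\Pr\{A(v)<u\},\qquad Q(u,v)=\Pr\{B(v)<u\}$$
*are locally Lipschitz. Then $(U,V)$ has density $J(P,Q)$, and $P(U,V)$ and $Q(U,V)$ are independent and uniform on $[0,1]$.*

*Proof:* Let $\eta_\varepsilon$ be a smooth probability density supported in $[-\varepsilon,\varepsilon]^2$, obtained by rescaling a fixed one. Let $P^\varepsilon$ and $Q^\varepsilon$ be its convolutions with the random indicators of $\{u>A(v)\}$ and $\{u>B(v)\}$. Both are non-decreasing in $u$. In $v$, the first is non-increasing and the second non-decreasing. So $J^\varepsilon=J(P^\varepsilon,Q^\varepsilon)\ge0$. Integration by parts gives
$$\int_{v_1}^{v_2}\!\!\int J^\varepsilon\,du\,dv=\int (P^\varepsilon Q^\varepsilon_u)(u,v_1)\,du-\int (P^\varepsilon Q^\varepsilon_u)(u,v_2)\,du .$$
Both integrals on the right lie in $[0,1]$, so $J^\varepsilon$ has mass at most one. If $v_1<V<v_2$, they equal $1$ and $0$ for all small $\varepsilon$. Moreover, $J^\varepsilon$ vanishes outside the $\varepsilon$-neighborhood of the graph of $B$. Thus $J^\varepsilon$ converges weakly to the unit mass at $(U,V)$.

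By independence and bilinearity, $EJ^\varepsilon=J(P*\eta_\varepsilon,Q*\eta_\varepsilon)$, which tends to $J(P,Q)$ locally in $L^1$. Integrating against a continuous function of compact support proves the first assertion.

Let $D$ be the set where $P$ and $Q$ are differentiable and $J(P,Q)>0$. We claim that $\Psi=(P,Q)$ is injective on $D$. Suppose that $\Psi(z)=\Psi(z')$ with $z\in D$ and $z'\ne z$. If the coordinates of $z'-z$ have the same strict sign, then $Q$ is constant on the rectangle spanned by $z$ and $z'$, so $\nabla Q(z)=0$. If they have opposite strict signs, then $\nabla P(z)=0$. If one is zero, both functions are constant on the segment from $z$ to $z'$. Each case contradicts $J(P,Q)(z)>0$.

The area formula now gives $\Pr\{\Psi(U,V)\in C\}=|C\cap\Psi(D)|\le|C|$ for Borel sets $C\subset[0,1]^2$. Applying this also to the complement of $C$ gives equality. $\square$

### 2.2 The exact distribution

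Define
$$P_1(u,v)=1-H_1(v-u),\qquad Q_{n-1}(u,v)=H_n(u+v+c_{n-1}u_+),$$
and, for $1\le k\le n-2$,
$$P_{k+1}(z)=\int P_k\big((T_k^y)^{-1}z\big)\,H_{k+1}(dy),\qquad Q_k(z)=\int Q_{k+1}(T_k^yz)\,H_{k+1}(dy).\tag{2}$$
These recursions are linear, and involve functions of two variables whatever the sample size.

**Theorem 1.** *Under the assumptions of this section, for $1\le k<n$, the pair $Z_k$ has density $J(P_k,Q_k)$, and*
$$\Pr\{\hat f(t_k)>x\}=\int P_k(u,x)\,\partial_1Q_k(u,x)\,du.\tag{3}$$
*The variables $P_k(Z_k)$ and $Q_k(Z_k)$ are independent and uniform on $[0,1]$.*

*Proof:* By Section 2.1 and induction, $P_k(u,v)=\Pr\{A_k(v)<u\}$ and $Q_k(u,v)=\Pr\{B_k(v)<u\}$. These functions are Lipschitz, because $H_1$, $H_n$ and $(T_k^y)^{\pm1}$ are. Lemma 1 therefore applies. Finally, $f_k>x$ if and only if $A_k(x)<B_k(x)$, which gives (3). $\square$

*Remark:* Formula (3) reduces the exact bias, variance and quantiles of $\hat f(t_k)$ to quadrature. The uniform pair is a probability integral transform, and depends on $\phi$ and on the error law.

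The joint law of all the fitted values has a similar description. Off the line $u=0$, the derivative of $T_k^y$ is
$$D_k(z)=\begin{pmatrix}1+c_k1_{u>0}&1\\ c_k1_{u>0}&1\end{pmatrix}.$$

**Theorem 2.** *Under the same assumptions, on an enlarged probability space there are $S_k\in\{1,2\}$ for which $(Z_k,S_k)_{1\le k<n}$ is a Markov chain. Its initial density at $(z,i)$ is $\partial_iQ_1(z)\,(\nabla^\perp P_1)_i(z)$. It moves from $(z,i)$ to $(T_k^yz,j)$ with probability*
$$\frac{\partial_jQ_{k+1}(T_k^yz)\,D_k(z)_{ji}}{\partial_iQ_k(z)}\,H_{k+1}(dy).\tag{4}$$

*Proof:* Condition on $Y_k=y_k$ for $2\le k<n$, and write $z_{k+1}=T_k^{y_{k+1}}z_k$. Theorem 1 allows these observations to be degenerate. Together with the chain rule, it shows that the conditional density of $Z_1$ is
$$\nabla Q_{n-1}(z_{n-1})\,D_{n-2}(z_{n-2})\cdots D_1(z_1)\,\nabla^\perp P_1(z_1).$$
This is the sum, over $(s_1,\dots,s_{n-1})\in\{1,2\}^{n-1}$, of the non-negative terms
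$$\partial_{s_{n-1}}Q_{n-1}(z_{n-1})\ \prod_{k=1}^{n-2}D_k(z_k)_{s_{k+1}s_k}\ (\nabla^\perp P_1)_{s_1}(z_1).\tag{5}$$
Given the data, draw $(S_k)$ with probability proportional to (5).

Differentiating (2) gives $\nabla Q_k(z)=\int\nabla Q_{k+1}(T_k^yz)D_k(z)\,H_{k+1}(dy)$ almost everywhere. Hence integrating out the variables after time $k$ leaves the expression (5) with $k$ in place of $n-1$. The ratio of two successive such expressions is (4). $\square$

## 3 Asymptotic distribution of the estimator

From now on, $t_i=i/n$ and the errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. They need not have a density. The function $\phi$ is non-decreasing on $[0,1]$ and continuously differentiable near $t_*\in(0,1)$, with $m=\phi'(t_*)>0$. We put $d_n=\{\sigma^2/(nm^2)\}^{1/3}$ and suppose that
$$a_n=\alpha/d_n^2\to a\in(0,\infty).$$
Let $U_n$ interpolate linearly the values $u_k/(nmd_n^2)$ at the points $(k/n-t_*)/d_n$, with $u_0=0$, and let
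$$V_n(t)=\frac{\hat f(t_*+d_nt)-\phi(t_*+d_nt)}{md_n}.$$

### 3.1 The escape probability

The continuous analogue of (1) is
$$dU=V\,dt-dW,\qquad dV=b(U)\,dt,\qquad b(u)=\frac{u_+}{a}-1,\tag{6}$$
where $W$ is a two-sided standard Brownian motion. Write $X_t(z)=(X^1_t,X^2_t)$, $t\in\mathbb R$, for the solution with $X_0=z$. The next two lemmas use standard localization arguments and are proved in the Appendix.

**Lemma 2.** *Equation (6) has the following properties.*

*Property A: Almost surely it has exactly one solution $Z=(U,V)$ on $\mathbb R$ with $\int|U(t)|(1+t^2)^{-1}dt<\infty$. This solution is stationary, $U(t)=O(|t|^{3/4})$ as $|t|\to\infty$, and $EU(0)^2<\infty$.*

*Property B: Almost surely there is a continuous strictly decreasing function $B$, determined by $(W(t))_{t\ge0}$, with the following property. As $t\to\infty$, $X^1_t(u,v)$ tends at least linearly to $+\infty$ if $u>B(v)$, tends at least linearly to $-\infty$ if $u<B(v)$, and is $O(t^{3/4})$ if $u=B(v)$.*

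**Lemma 3.** *Under the assumptions of this section, $(U_n,V_n)\Rightarrow(U,V)$ in the topology of locally uniform convergence.*

Our task is to find the law of $Z$. Define the escape probability
$$Q(u,v)=\Pr\{B(v)<u\},\qquad\text{and put}\qquad P(u,v)=Q(u,-v).$$
The substitution $(U(t),V(t),W(t))\mapsto(U(-t),-V(-t),W(-t))$ preserves (6). Shooting backward therefore defines an increasing curve $A$, independent of $B$, with $\Pr\{A(v)<u\}=P(u,v)$. By Lemma 2, $Z(0)$ is the crossing point of $A$ and $B$.

We record some facts about the flow. The maps $X_t^{\pm1}$ are Lipschitz with non-random constants, and $X_t^{-1}$ has the law of $X_{-t}$. For fixed $z$, the process $X^1$ spends zero time at $0$, by the occupation time formula. So $X_t$ is almost surely differentiable at $z$, with derivative $M_t=M_t(z)$ given by
$$\dot M_t=\begin{pmatrix}0&1\\ b'(X_t^1)&0\end{pmatrix}M_t,\qquad M_0=I.\tag{7}$$
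For $t\ge0$ the entries of $M_t$ are non-negative. Since $\det M_t=1$, the flow preserves area.

**Proposition 1.** *The function $Q$ is the unique solution of*
$$\tfrac12Q_{uu}+vQ_u+b(u)Q_v=0,\qquad Q(-\infty,v)=0,\quad Q(\infty,v)=1,\tag{8}$$
*that is non-decreasing in each variable and has continuous derivatives $Q_u,Q_v,Q_{uu}$. It is smooth off the line $u=0$, and $Q_u,Q_v>0$. For every $z$,*
$$N_t(z)=\nabla Q(X_t(z))\,M_t(z),\qquad t\ge0,$$
*is a continuous martingale.*

*Proof:* The monotonicity and the limits follow from Property B. The Markov property of $X$ gives
$$Q(z)=EQ(X_t(z)),\qquad t\ge0.\tag{9}$$

*Step 1: a gradient bound.* We have
$$X_t^1=u+vt-W(t)+\int_0^t(t-s)\,b(X^1_s)\,ds.$$
Since $b$ is convex and non-decreasing, Picard iteration shows that $X_t^1$ is convex in $(z,W)$. So the set of $(z,W)$ with $\limsup X^1_t/t\le0$ is convex. Wiener measure $\gamma$ satisfies $\gamma(C)\ge\gamma(C_0)^{1-\theta}\gamma(C_1)^\theta$ for Borel sets with $C\supset(1-\theta)C_0+\theta C_1$ (Borell in [2]). Hence $\Xi=-\log(1-Q)$ is convex.

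Choose $c_0>0$ with $Q(-c_0,0)\le\frac12\le Q(c_0,0)$. For $r\ge1$, start from $(r,r)$, and put $K=2r+2+(r+1)/a$ and $T=K+c_0$. Consider the event that $|W(t)-Kt|\le1$ on $[0,T]$. By the Cameron–Martin formula and symmetry, its probability is at least
$$e^{-K^2T/2}\Pr\Big\{\sup_{0\le t\le T}|W(t)|\le1\Big\}\ge e^{-Cr^3}.$$
On this event, as long as $X^2\le K-r-1$, we have
$$X^1_t\le(r+1)(1-t),\qquad X^2_t\le r+\frac{r+1}{2a}-t<K-r-1.$$
These bounds therefore persist until time $T$, and $Q(X_T)\le\frac12$. By (9) and monotonicity, $0\le\Xi(z)\le C(1+|z|)^3$. Convexity now shows that $Q$ is locally Lipschitz, with
$$|\nabla Q(z)|\le C(1+|z|)^3.\tag{10}$$

*Step 2: the equation.* By (9) and preservation of area,
$$\int Q(z)\,E\psi(X_{-t}(z))\,dz=\int Q\psi\,dz$$
for integrable $\psi$. The diffusion $X_{-t}$ has generator $\mathcal L^*=\frac12\partial_1^2-v\partial_1-b\partial_2$. For a test function $\psi$, apply this identity to both $\psi$ and $\mathcal L^*\psi$, and use Itô's formula. The result is $\int Q\,\mathcal L^*\psi\,dz=0$. So (8) holds in distributions, and $Q_{uu}$ is locally bounded.

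Off $u=0$, the fields $\partial_1$ and $v\partial_1+b\partial_2$ are smooth and, together with their bracket, span the plane. Hörmander's theorem in [7] makes $Q$ smooth there. On $u<a$, the equation reads $Q_v=|b|^{-1}(\frac12Q_{uu}+vQ_u)$. This is locally uniformly parabolic with locally Lipschitz coefficients. Interior Schauder regularity (see [9]) gives continuity of $Q_u,Q_v,Q_{uu}$ across $u=0$.

If $\tilde Q$ is another solution in the stated class, then $\tilde Q(X_t(u,v))$ is a bounded martingale. Continuity of $Q$ gives $\Pr\{B(v)=u\}=0$. By Property B and (6), both coordinates of $X_t$ tend to $+\infty$ if $u>B(v)$, and both tend to $-\infty$ if $u<B(v)$. So the martingale converges to $1_{u>B(v)}$, and $\tilde Q=Q$.

*Step 3: the martingale and positivity.* Since $X_t(z)$ has all moments, (10) permits differentiation of (9) under the expectation. This gives $EN_t=\nabla Q(z)$. The Markov property and the chain rule then make $N$ a martingale.

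Since $b\ge-1$, we have $X_t^1\ge u+vt-t^2/2-W(t)$. For large $K$, the event that $W(t)\le1-Kt$ on $[0,1]$ thus forces $X^1_1\ge c_0$ and $X^2_1\ge0$. Hence $Q>0$. The function $\Xi(\cdot,v)$ is positive, convex, and tends to zero at $-\infty$, so $Q_u>0$. Finally, $Q_v(z)\ge E\{Q_u(X_1)(M_1)_{12}\}>0$. $\square$

### 3.2 The limit law

Define the boundary functions
$$g(x)=Q_u(0,x),\qquad h(x)=Q_v(0,x).$$

**Theorem 3.** *For every $a>0$, the pair $(U,V)=Z(0)$ has the continuous density*
$$\rho(u,v)=Q_u(u,v)\,Q_v(u,-v)+Q_v(u,v)\,Q_u(u,-v),\tag{11}$$
*and $Q(U,V)$ and $Q(U,-V)$ are independent and uniform. Moreover,*
$$b(u)\,\rho(u,v)=-\tfrac12\,\frac{\partial}{\partial u}\{Q_u(u,v)\,Q_u(u,-v)\},\tag{12}$$
*and consequently*
$$\Pr\{U<0,\ V\in dx\}=\tfrac12\,g(x)\,g(-x)\,dx.\tag{13}$$

*Proof:* The first assertions follow from Lemma 1. Write $p=P_u$ and $q=Q_u$. By (8),
$$bQ_v=-vq-\tfrac12q_u,\qquad bP_v=-vp+\tfrac12p_u.\tag{14}$$
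Substitution in $\rho=pQ_v-qP_v$ gives (12). It follows that $pq$ is monotone in $u$ on each side of $a$. Since $p+q$ is integrable in $u$, the limits of $pq$ at $\pm\infty$ are zero. Integrating (12) over $u<0$, where $b=-1$, gives (13). $\square$

*Remark:* The event $U<0$ says that the limiting fit is locally flat. For the LSE this event has probability one, escape means hitting the line $u=0$, and (8) is a heat equation with drift on $u<0$. Formula (13) is then Chernoff's formula. Thus his factorization survives penalization, on the event of flatness.

**Corollary 1.** *Under the assumptions of this section,*
$$\Pr\Big\{\Big(\frac{n}{\sigma^2m}\Big)^{1/3}\big(\hat f(t_*)-\phi(t_*)\big)>x\Big\}\to\int Q(u,-x)\,Q_u(u,x)\,du .$$
*For smooth $\psi$ of compact support, the limit satisfies the Stein identity*
$$E\{V\psi(V)\}=E\{(U-a)\,b(U)\,\psi'(V)\}.$$

*Proof:* The first statement follows from Lemma 3 and $\{V>x\}=\{A(x)<B(x)\}$. For the second, (14) gives
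$$\partial_2(pq)=\partial_1(qP_v+pQ_v)-2v\rho$$
off the line $u=0$. As $qP_v+pQ_v$ is continuous across that line, the identity holds in distributions on the plane. By (12) and Tonelli's theorem,
$$\int pq\,du=2\int(u-a)\,b(u)\,\rho\,du,$$
and this is integrable in $v$ because $EU^2<\infty$. Test the identity against $\psi(v)$ times a widening cutoff in $u$. The term containing $\partial_1$ vanishes in the limit, since $|qP_v+pQ_v|\le\rho$. What remains is $\iint\psi'pq=2E\{V\psi(V)\}$. $\square$

The crossing argument also gives the law of the path. Let
$$\Lambda_s(z)=\nabla^\perp(P\circ X_{-s})(z),\qquad s\ge0.$$
By time reversal, $\Lambda(z)$ is a continuous martingale for the backward noise. It is independent of $N(z)$.

**Proposition 2.** *For $s,t\ge0$ and any non-negative measurable functional $\Theta$ of a path on $[-s,t]$,*
$$E\,\Theta(Z)=\int_{\mathbb R^2}E\big\{\Theta(X(z))\,N_t(z)\,\Lambda_s(z)\big\}\,dz.\tag{15}$$

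*Proof:* Condition on $W$ over $[-s,t]$. The curves $A$ and $B$ remain independent, and their distribution functions become $P\circ X_{-s}$ and $Q\circ X_t$. By Lemma 1, the conditional density of $Z(0)$ is $N_t\Lambda_s$. Since $Z=X(Z(0))$, the result follows. $\square$

**Theorem 4.** *For every $a>0$, the formula*
$$\Pi_t\psi(z,i)=\frac1{\partial_iQ(z)}\,E\sum_{j=1}^2\psi(X_t(z),j)\,\partial_jQ(X_t(z))\,M_t(z)_{ji}$$
*defines a Markov semigroup on $\mathbb R^2\times\{1,2\}$. It has an invariant density $\pi(z,i)$, equal to the $i$th summand of (11). The planar component of the corresponding stationary Markov process has the finite-dimensional distributions of $Z$.*

*Proof:* The kernels are non-negative, and have mass one by Proposition 1. The chain rule and the independent increments of $W$ give the semigroup property.

We have $\pi(z,i)=\partial_iQ\,(\nabla^\perp P)_i$. Since $\det M_t=1$,
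$$M_t(z)\,\nabla^\perp P(z)=\{\nabla^\perp(P\circ X_t^{-1})\}(X_t(z)).$$
The area-preserving substitution $z'=X_t(z)$ therefore gives
$$\sum_i\int\pi(z,i)\,\Pi_t\psi(z,i)\,dz=\sum_j\int\psi(z',j)\,\partial_jQ(z')\,E\{\Lambda_t(z')_j\}\,dz'.$$
As $E\Lambda_t=\nabla^\perp P$, the density $\pi$ is invariant.

Finally, multiply $\pi$ by the transition kernels between successive times in $[0,t]$, and sum over the discrete states. The intermediate derivatives of $Q$ cancel, and the matrices multiply to $M_t$. The remaining weight is $N_t\nabla^\perp P$, which agrees with (15) for $s=0$. Stationarity of both processes completes the proof. $\square$

*Remark:* Off the line $u=0$, the generator of $\Pi$ can be read from (7) and the derivatives of (8). In state $i$, the drift of $U$ is $v+\partial_1\log\partial_iQ$, while $dV=b(U)\,dt$. The state jumps from 1 to 2 at rate $a^{-1}1_{u>0}\,Q_v/Q_u$, and from 2 to 1 at rate $Q_u/Q_v$. Corollary 2 shows that the extra variable cannot be dropped.

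## 4 Application to the flat pieces

On the event $U(0)<0$, let $(-\tau_-,\tau_+)$ be the component of $\{U<0\}$ containing $0$. Otherwise put $\tau_\pm=0$. Both ends are finite, since $U<0$ on a half-line would force quadratic growth of $|U|$. Let $-\lambda_1>-\lambda_2>\cdots$ be the zeros of the Airy function $\mathrm{Ai}$.

**Theorem 5.** *Let $a>0$. On $\{U(0)<0\}$, the vector $(V(0),\tau_-,\tau_+)$ has density*
$$\tfrac12\Big\{L\,g(-y)g(y')+h(-y)g(y')+g(-y)h(y')\Big\}\,e^{-(y^3-y'^3)/6}\sum_{k\ge1}e^{-2^{-1/3}\lambda_kL}\tag{16}$$
*at $(x,s,t)\in\mathbb R\times(0,\infty)^2$, where $L=s+t$, $y=x+s$ and $y'=x-t$.*

*Proof:* Start the flow from $z=(u,x)$ with $u<0$. Until $X^1$ hits zero, $X^2_r=x-r$ and $M_r=\left(\begin{smallmatrix}1&r\\0&1\end{smallmatrix}\right)$. If the forward and backward hitting times are $t$ and $s$, then
$$N_t=\big(g(y'),\ t\,g(y')+h(y')\big),\qquad \Lambda_s=\big(s\,g(-y)+h(-y),\ g(-y)\big)^T.$$
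Their product is the expression in braces in (16).

Apply (15) on $[-T,T]$, on the event that both hitting times are at most $T$. Use optional stopping for the two independent martingales, and let $T\to\infty$. This shows that the density of $(U(0),V(0),\tau_-,\tau_+)$ is $N_t\Lambda_s$ times the two first-passage densities of the flow.

Let $\beta$ be a Brownian motion started at $u$. Its hitting time $\tau$ of zero has density
$$\nu_u(t)=|u|(2\pi t^3)^{-1/2}e^{-u^2/(2t)}.$$
On $\{\tau=t\}$ we have $\int_0^t(x-r)\,d\beta_r=-xu-\int_0^t|\beta_r|\,dr$. By the Cameron–Martin formula, the forward first-passage density is
$$\nu_u(t)\,e^{-xu-(x^3-y'^3)/6}\,E\Big[e^{-\int_0^t|\beta_r|dr}\,\Big|\,\tau=t\Big].$$
The backward density is obtained by replacing $(x,t,y')$ with $(-x,s,-y)$. The factors $e^{\mp xu}$ cancel, and the cubic exponents add to $-(y^3-y'^3)/6$.

It remains to integrate over $u$. We have
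$$\int_{-\infty}^0\nu_u(s)\,\nu_u(t)\,du=\frac1{2\sqrt{2\pi L^3}}.$$
The normalized integrand is the density at time $s$ of a negative Brownian excursion of length $L$. Given that value, the two sides of the excursion are independent first-passage bridges ([14], Chapter XII). The integral over $u$ is therefore $\frac12(2\pi L^3)^{-1/2}Ee^{-L^{3/2}\mathcal A}$, where $\mathcal A$ is the area under a standard excursion. The classical formula
$$Ee^{-\theta\mathcal A}=\sqrt{2\pi}\,\theta\sum_{k\ge1}e^{-2^{-1/3}\lambda_k\theta^{2/3}},\qquad\theta>0,$$
(see Janson in [8]) now gives (16). $\square$

*Remark:* In the unpenalized problem $Q(0,\cdot)\equiv1$, so $h=0$. The surviving term of (16) is, after rescaling, Groeneboom's formula in [6]. For $a>0$ the two new terms are strictly positive. They change the order of the density as $L\downarrow0$, for fixed $x$, from $L^{-1/2}$ to $L^{-3/2}$.

**Corollary 2.** *For every $a>0$, the process $Z$ is not Markov.*

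*Proof:* Fix $Z(0)=(u,x)$ with $u<0$. By the preceding proof, the conditional density of $(\tau_-,\tau_+)$ is a positive function of $s$, times a positive function of $t$, times $\kappa_-(s)+\kappa_+(t)$, where
$$\kappa_\pm(r)=r+\frac{h(\pm x-r)}{g(\pm x-r)}.$$
Both functions are continuous and unbounded, hence non-constant. Their sum cannot factor into a function of $s$ times a function of $t$. So the past and future of $Z$ are not conditionally independent given $Z(0)$. $\square$

**Corollary 3.** *Under the assumptions of Section 3, let $[t_*-d_n\tau_{-,n},\,t_*+d_n\tau_{+,n}]$ be the largest interval containing $t_*$ on which $\hat f$ is constant. Then*
$$(V_n(0),\tau_{-,n},\tau_{+,n})\Rightarrow(V(0),\tau_-,\tau_+),$$
*and the probability that this interval has positive length tends to $\frac12\int g(x)g(-x)\,dx$.*

*Proof:* By (1), $\hat f$ is constant on $[t_k,t_{k+1}]$ exactly when $u_k\le0$. By Theorem 3, $U(0)\ne0$ almost surely. By Girsanov's theorem, the flow from any point with $u<0$ enters $\{u>0\}$ immediately after first reaching zero, in either time direction. By (15) the same holds for $Z$. The stated functionals are therefore almost surely continuous at $Z$, and Lemma 3 and (13) apply. $\square$

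## 5 Appendix

### Proof of Lemma 2

*Property A:* Call a continuous function $w$ *tame* if, for some $C$ and all $s,t$,
$$|w(s)-w(t)|\le C(1+|t|^{3/4}+|s-t|).$$
Brownian paths are almost surely tame. With $G(t)=w(t)+t^2/2$, $F=U+G$ and $V=F'-t$, equation (6) driven by $w$ becomes
$$aF''=(F-G)_+.\tag{17}$$

Minimizing $\int_{-T}^T\{aF'^2+(F-G)_+^2\}$ subject to $F(\pm T)=G(\pm T)$ gives a solution on $[-T,T]$. Fix $t\in[-T,T]$, and put
$$\Gamma(t)=\sup_s\{|w(s)-w(t)|-(s-t)^2/2\}=O(1+|t|^{3/4}),$$
$$\underline F(s)=G(t)+t(s-t)-\Gamma(t),\qquad \overline F(s)=G(t)+t(s-t)+(s-t)^2+\Gamma(t)+2a.$$
Then $\underline F\le G\le\overline F-2a$. On a component of $\{F<\underline F\}$, the difference $F-\underline F$ is affine and vanishes at both ends. On a component of $\{F>\overline F\}$, the difference $F-\overline F$ is convex and vanishes at both ends. Both sets are therefore empty, and
$$|F(t)-G(t)|\le\Gamma(t)+2a.\tag{18}$$
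Letting $T\to\infty$ along a subsequence gives a solution on $\mathbb R$ that satisfies (18).

The difference $D$ of two solutions satisfies $aD''=\chi D$ with $0\le\chi\le1$, so $|D|$ is convex. If both solutions meet the integrability condition, $D$ is constant. A nonzero constant would force $F''=0$ in (17), which is incompatible with that condition. This proves uniqueness, and stationarity follows by shifting time. For Brownian motion $\Gamma(0)$ has all moments, so $EU(0)^2<\infty$. $\square$

*Property B:* Apply the preceding construction to the tame function $W(|t|)-v|t|$. By uniqueness the solution is even, so its derivative at $0$ vanishes. Adding $vt$ gives a solution $F_v$ of (17) on $[0,\infty)$, driven by $W$, with
$$F_v'(0)=v,\qquad |F_v(t)-G(t)|\le C(1+t^{3/4}).\tag{19}$$
The constant is locally uniform in $v$. Set $B(v)=F_v(0)$.

Suppose that another solution $F$ has $(F(0),F'(0))\ge(B(v),v)$ coordinatewise, with at least one strict inequality. Then $D=F-F_v$ solves $aD''=\chi D$, so it is non-decreasing, convex, and positive for $t>0$. Also $\chi>0$ wherever $F_v>G$, and this occurs because $F_v$ is not affine. Thus $D$ grows at least linearly. The same argument applies to $F_v-F$ when the initial inequalities are reversed.

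This proves the three alternatives, and shows that $B$ is strictly decreasing. By (19) and continuous dependence on initial values, the graph of $B$ is closed. Hence $B$ is continuous. $\square$

### Proof of Lemma 3

On the grid $(k/n-t_*)/d_n$, let $G_n$ have increments $\{Y_k-\phi(t_*)\}/(nmd_n^2)$. Interpolate linearly and normalize by $G_n(0)=0$. Write $G_n=W_n+\Phi_n$, where $\Phi_n=EG_n$. Then $W_n\Rightarrow W$ by Donsker's theorem, and $\Phi_n(t)\to t^2/2$ locally uniformly.

The function $F_n=G_n+U_n$ is convex, with slopes $\{f_k-\phi(t_*)\}/(md_n)$. By (1), it equals $G_n$ at the ends of the grid, and at interior grid points
$$a_n\Delta F_n=(F_n-G_n)_+,\tag{20}$$
where $\Delta$ is the second difference quotient.

The difference quotients of $\phi$ between a point near $t_*$ and any other point of $[0,1]$ are bounded above and bounded away from zero. Hence there are constants $0<c\le C$ and $\delta>0$ with the following property, for large $n$. For each grid point $t$ with $|t|\le\delta/d_n$, there is a slope $\mu$ such that, at all grid points $s$,
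$$c(s-t)^2-1\le\Phi_n(s)-\Phi_n(t)-\mu(s-t)\le C(s-t)^2.$$
Put $\Gamma_n(t)=\max_s\{|W_n(s)-W_n(t)|-c(s-t)^2\}$, the maximum being over the grid. The argument for (18) applies to (20), with slope $\mu$ and upper parabola $2C(s-t)^2$. It gives
$$|U_n(t)|\le\Gamma_n(t)+1+4Ca_n .$$
Kolmogorov's inequality on dyadic ranges of $|s-t|$ gives, for $x\ge1$,
$$\Pr\{\Gamma_n(t)>x\}\le\frac2{x^2}+\sum_{j\ge1}\frac{2^{j+1}}{(x+c4^{j-1})^2}=O(x^{-3/2}).$$
So $E|U_n(t)|$ is bounded uniformly over these $n$ and $t$.

The convex functions $F_n$ are thus tight at each point, and hence tight for locally uniform convergence. By (20), any subsequential limit $(F,G)$ of $(F_n,G_n)$ solves (17). By Fatou's lemma, $\sup_tE|F(t)-G(t)|<\infty$, so Property A identifies the limit. Finally, when convex functions converge to a continuously differentiable function, their slopes converge locally uniformly. Since $\{\phi(t_*+d_nt)-\phi(t_*)\}/(md_n)\to t$ locally uniformly, $V_n$ converges jointly with $U_n$. $\square$
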